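\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Certifying regret in decision-focused learning:\\ lower bounds for the non-convex quadratic reformulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bucarey, Calder\'on, Mu\~noz and Semet reformulate pessimistic regret minimization, for a linear predictor and a polytope of decisions, as a non-convex quadratic program. Their solver does not close its optimality gap. We show that the formulation itself is an obstacle, on every instance that satisfies mild non-triviality assumptions. We consider branch-and-bound with denominator-free sum-of-squares certificates of unrestricted degree at the leaves. With branching on single variables, no finite tree proves a positive bound on the regret once some feature vector has two nonzero entries. With arbitrary affine branching, any positive bound requires one leaf for every tuple of decisions that a predictor can induce without ties. If the dual variables are bounded by $\Gamma$, proving a fixed positive bound without branching requires degree $\Omega(\Gamma^{1/3})$. An example shows that this exponent is optimal, and on some instances the degree is exponential in the number of variables for every $\Gamma$ that preserves the optimum. In contrast, once the bounds on the predictor are removed, the penalized model of the same authors is exact, and a hierarchy of linear programs converges to its value without branching.
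\end{abstract}

\section{Introduction}

Many decisions are made by solving an optimization problem whose costs were predicted from data. \emph{Decision-focused learning} trains the predictor to minimize the \emph{regret} of these decisions. Most methods replace the regret by a tractable surrogate, such as the SPO+ loss of Elmachtoub and Grigas \cite{EG}.

Bucarey, Calder\'on, Mu\~noz and Semet \cite{BCMS} minimize the regret exactly. They write the training task as a pessimistic bilevel problem and dualize twice, which gives a quadratically constrained quadratic program (QCQP). Such a model promises something that a heuristic cannot give: a lower bound on the regret of \emph{every} linear predictor. In their experiments, however, the solver never closes the gap, and they point to the limits of current solvers.

In this work, we ask how much a better solver could achieve on this QCQP. NP-hardness does not answer the question, since it is conditional and concerns only the worst instances. Our lower bounds are unconditional and hold instance by instance. They also apply to instances that another formulation solves with one small linear program.

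Under Assumption~\ref{ass} below, and for the certificates of Definition~\ref{def:proof}, our results are as follows. (i) Branching on variables never proves a positive bound, whatever the degree of the certificates, provided that some feature vector has two nonzero entries (Corollary~\ref{cor:variables}). (ii) With general branching, a positive bound requires at least as many leaves as complete enumeration of the decisions. For non-degenerate polytopes we find the exact minimum size of a branching proof, also after the valid inequality of \cite{BCMS} is disaggregated (Theorem~\ref{thm:count}). (iii) With a big-$M$ bound $\Gamma$ on the dual variables and no branching, the degree must be $\Omega(\Gamma^{1/3})$, and the exponent cannot be raised in general (Theorem~\ref{thm:degree} and Proposition~\ref{prop:tight}). (iv) With that bound, quadratic relaxations and branching on variables, the tree has $\Omega(\Gamma^{k\dim V})$ leaves, where $k$ is about half the number of features, provided that $k$ feature vectors have no zero entry (Theorem~\ref{thm:boxes}). (v) On the penalized model of \cite{BCMS} with an unbounded predictor, the reformulation-linearization technique (RLT) converges to the minimum regret without branching (Theorem~\ref{thm:slice}).

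\subsection{Problem setting}

Let $V=\{v\in\RR^n: Av\ge b\}$ be a polytope, where $A$ has rows $a_1^\top,\dots,a_m^\top$. We write $z^*(c)$ for the minimum of $c^\top v$ over $V$, and $V^*(c)$ for the set of minimizers. The data are $(x^i,c^i)\in\RR^K\times\RR^n$ for $i\in[N]$. Unit vectors are denoted by $e_j$.

\begin{assumption}\label{ass}
Throughout, $\dim V\ge1$, every row of $Av\ge b$ is tight at some point of $V$, and every $x^i$ is nonzero.
\end{assumption}

For a predictor $\omega\in\RR^{n\times K}$, put
\[
r_i(v)=\frac{(c^i)^\top v-z^*(c^i)}{N},\qquad
\mathrm{Regret}(\omega)=\sum_{i\in[N]}\ \max_{v\in V^*(\omega x^i)}r_i(v).
\]
Its minimum $\OPT$ is attained \cite{BCMS}. The reformulation has dual variables $y=(y^i)_{i\in[N]}$, where $y^i=(\mu^i,\delta^i,\gamma^i)\in\RR^m\times\RR^n\times\RR$. Let
\[
R_i=b^\top\mu^i+(\omega x^i)^\top\delta^i-z^*(c^i)/N,\qquad R=\sum_{i\in[N]} R_i .
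\]
Up to a constant in the objective, the exact model of \cite{BCMS} is
\begin{subequations}
\begin{align}
(Q):\quad \min_{\omega,y}\ R\quad\text{s.t.}\quad
&A^\top\mu^i+\gamma^i\,\omega x^i=c^i/N &&\forall i\in[N],\label{eq:eq}\\
&-\mu^i\ge0,\quad A\delta^i-b\gamma^i\ge0,\quad\gamma^i\ge0&&\forall i\in[N],\label{eq:lin}\\
&1\pm\omega_{jk}\ge0&&\forall j\in[n],\,k\in[K],\label{eq:box}\\
&R\ge0.\label{eq:cut}
\end{align}
\end{subequations}
The last two lines are their bounds on the predictor, scaled to $1$, and their valid inequality, which we call the \emph{cut}. We write $(Q')$ for the stronger model that also has the individual cuts $R_i\ge0$.

We use four basic facts. First, for fixed $\omega$, the minimum of $R_i$ is the $i$-th summand of $\mathrm{Regret}(\omega)$. This is the duality argument of \cite{BCMS}, and it shows that all the cuts are valid. Second, \eqref{eq:eq} implies
\begin{equation}\label{eq:identity}
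R_i=r_i(v)+(-\mu^i)^\top(Av-b)+(\omega x^i)^\top(\delta^i-\gamma^iv)\qquad\forall v\in\RR^n.
\end{equation}
Third, since $V$ is bounded, there are a matrix $D$ with $A^\top D=I$ and a vector $\rho^+>0$ with $A^\top\rho^+=0$. Since $V$ is not a point, $b^\top\rho^+<0$, and we scale $\rho^+$ so that $b^\top\rho^+=-1$. In particular, there is a vector $\bar y$, with all $\bar\delta^i=0$ and $\bar\gamma^i=0$, that is feasible for every $\omega$ in the box. Its objective value $\bar R$ does not depend on $\omega$. Fourth, let $u\in V^*(\omega x^i)$, and let $\rho\ge0$ be dual optimal, so that $A^\top\rho=\omega x^i$ and $b^\top\rho=(\omega x^i)^\top u$. Then the move
\begin{equation}\label{eq:ray}
y^i\ \longmapsto\ y^i+t\,(-\rho,u,1),\qquad t\ge0,
\end{equation}
preserves feasibility and the value of $R_i$.

\subsection{What the reported gaps show}

Our starting point is a comparison of two sets of numbers in \cite{BCMS}. Suppose that the solver's lower bound never improves on the cut, and that its incumbent has normalized regret $\varrho$. The relative gap is then $\varrho/(1+\varrho)$ for shortest paths and $\varrho/(1-\varrho)$ for maximum weight matching. Table~\ref{tab} evaluates these expressions at the training regrets in Appendix~C of \cite{BCMS}, next to the gaps in their Table~1.

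\begin{table}[h]
\centering\small
\caption{Gaps (percent) of the exact method of \cite{BCMS} for $N=200$.}\label{tab}
\begin{tabular}{llrrrrrr}\toprule
&(Deg, Noise)&$(2,0)$&$(2,0.5)$&$(8,0)$&$(8,0.5)$&$(16,0)$&$(16,0.5)$\\\midrule
Shortest path&if the bound is $0$&8.2&18.7&36.6&38.0&45.8&56.1\\
&reported&8.2&18.7&36.6&38.0&45.8&56.0\\\midrule
Matching&if the bound is $0$&11.5&26.1&56.5&63.1&65.0&78.6\\
&reported&11.5&26.2&56.4&63.1&65.0&78.6\\\bottomrule
\end{tabular}
\end{table}

In 32 of the 36 reported runs, the two numbers agree within $0.3$ percentage points. In the other four, the reported gap is larger and matches the regret of the warm start. The published figures thus suggest that the lower bound on the regret never moved from zero. This observation motivates our theorems, but none of them relies on it.

\subsection{Literature review}

\paragraph{Bilevel optimization and decision-focused learning.}
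Regret minimization is NP-hard \cite{EG}, and its decision version is in NP \cite{BCMS}. Buchheim and Duer \cite{BD} prove NP-hardness for related inverse problems. Jim\'enez, Pagnoncelli and Yaman \cite{JPY} solve a different, mixed-integer model by cut generation, and our bounds do not apply to it. Stein and Zemkoho \cite{SZ} observe feasible paths of constant objective value, similar to \eqref{eq:ray}, in another single-level model of pessimistic problems. They use these paths to study local optimality. We know of no earlier lower bound on tree size or certificate degree for $(Q)$.

\paragraph{Branch-and-bound.}
Exponential lower bounds for general disjunctions are known for particular families of integer programs with linear relaxations \cite{DT,DDM}. In continuous optimization, counting boxes near the optimal set goes back at least to Du and Kearfott \cite{DK}, and the volume argument of Theorem~\ref{thm:boxes} is in that spirit. Ahmadi, Dash, Hua and Stellato \cite{ADHS} combine disjunctions with sums of squares and prove convergence on compact sets. Our branching proofs are a variant of theirs. In Section~\ref{sec:exact}, the degree at the leaves is unrestricted and the instance is arbitrary.

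\paragraph{Positivity certificates.}
On a compact basic semialgebraic set, every positive polynomial has a certificate of the kind we use \cite{Schm}. On an unbounded set this can fail, because terms of highest degree cannot cancel \cite{PS,KM}. We borrow that idea and show that, for $(Q)$, the failure survives branching. The use of Markov's inequality for degree lower bounds is due to Stengle \cite{St}; see also \cite{BS}. Grigoriev and Vorobjov \cite{GV} proved exponential degree bounds for a specially constructed quadratic system.

\section{Lower bounds for the exact reformulation}\label{sec:exact}

\subsection{Branching proofs}

We first describe the evidence that a branch-and-bound method holds when it reports the bound $\OPT\ge\eps$.

\begin{definition}\label{def:proof}
A \emph{node} is a finite list of inequalities of the form
\begin{equation}\label{eq:branch}
q(\omega)\,h^\top y+p(\omega)\ge0,
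\end{equation}
where $h$ is a constant vector and $p,q$ are polynomials. Let $g_1\ge0,\dots,g_\ell\ge0$ be the inequalities of the node together with those of the model. A \emph{certificate for $\eps$} at this node is an identity
\begin{equation}\label{eq:cert}
R-\eps=\sum_{S\subseteq[\ell]}\sigma_S\prod_{j\in S}g_j,
\end{equation}
valid at all solutions of \eqref{eq:eq}, in which each $\sigma_S$ is a polynomial in $(\omega,y)$ that is nonnegative everywhere. The summands are its \emph{terms}, and their largest degree is its \emph{degree}. A \emph{branching proof of $\eps$} is a finite family of nodes that covers the feasible set, with a certificate for $\eps$ at each node.
\end{definition}

Dual solutions of McCormick relaxations, and of every level of the RLT \cite{ST} and Lasserre \cite{La} hierarchies, are certificates. Form \eqref{eq:branch} includes every affine inequality in $(\omega,y)$, every polynomial inequality in $\omega$, and every bound on a single product such as $\omega_{jk}\delta^i_j$. Hence the leaves of a tree built from these ingredients form a branching proof.

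Only a cover is required, so infeasible leaves may be omitted, and valid affine inequalities may be added to a node without justification. Bound tightening against an incumbent value $U\ge\OPT$ is also included. Indeed, suppose that an affine inequality $g\ge0$ is derived as $g=s+\tau(U-R)$, where $s$ is a sum of terms and $\tau>0$ is a constant. Then the discarded part $-g\ge0$ is one more node, with certificate $R-U=(s-g)/\tau$.

The definition excludes denominators in \eqref{eq:cert}. It also excludes branching on nonlinear functions that are not of the form \eqref{eq:branch}, such as $R$ itself.

\subsection{Branching on variables}

The decision for observation $i$ switches between adjacent vertices $u,u'$ on a hyperplane of predictors. We show that a branching proof must use every such hyperplane explicitly.

\begin{theorem}\label{thm:wall}
Let $i\in[N]$, let $[u,u']$ be an edge of $V$, and put $w=u'-u$ and $H=\{\omega: w^\top\omega x^i=0\}$. Every branching proof of a bound $\eps>0$ for $(Q)$ contains an inequality \eqref{eq:branch} such that some nonzero polynomial in the span of $p$ and $q$ vanishes on $H$.
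\end{theorem}

\begin{proof}
Suppose that some branching proof has no such inequality. Constraints \eqref{eq:lin} and \eqref{eq:box} also have the form \eqref{eq:branch}, with $(q,p)=(1,0)$ and $(q,p)=(0,1\pm\omega_{jk})$, and they do not have the stated property either.

\emph{Step 1: a family of points.} Consider the $\omega$ in the interior of the box for which $[u,u']\subseteq V^*(\omega x^i)$. They contain a nonempty relatively open subset of $H$, because the normal cone of the edge has dimension $n-1$ and $x^i\ne0$. We can therefore choose $\omega_0$ among them so that
\begin{equation}\label{eq:generic}
\text{each polynomial $q$ or $q\,h^\top\bar y+p$ is either identically zero or nonzero at $\omega_0$.}
\end{equation}
Let $\rho_0$ be dual optimal for the cost $\omega_0x^i$. Take a row $j$ that is tight at $u$ but not at $u'$, put $\beta=a_j^\top w>0$, and choose $\omega_1$ with $\omega_1x^i=a_j$. For $(\eta,s,t)\in\RR^3$, define
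\[
\omega=\omega_0+\eta\omega_1,\qquad y^i=\bar y^i+t\,(-\rho_0-\eta e_j,\ u+sw,\ 1),\qquad y^l=\bar y^l\quad(l\ne i).
\]
All these points satisfy \eqref{eq:eq}. They are feasible for small $\eta\ge0$, $s\in[0,1]$ and $t\ge0$. From now on, we restrict every polynomial to this family and discard the terms that vanish identically on it.

Substitution gives $R=\bar R+\beta\eta st$. Every constraint other than the cut becomes
\[
g=g_0(\eta)+t\,g_1(\eta,s),\qquad g_1(\eta,s)=q(\omega_0+\eta\omega_1)\,(\alpha_g+\alpha'_g\eta+\alpha''_gs),
\]
with constants $\alpha_g,\alpha_g',\alpha_g''$. We call $g$ \emph{static} if $g_1\equiv0$, and \emph{moving} otherwise.

\emph{Step 2: one certificate is affine in $t$.} Choose $s_0\in(0,1)$ so that $\alpha_g+\alpha''_gs_0\ne0$ whenever $\alpha''_g\ne0$, and so that the leading coefficient in $t$ of each term does not vanish identically on $s=s_0$. This excludes finitely many values. At $s=s_0$, these leading coefficients, the $g_1$ of moving constraints, and the $g_0\not\equiv0$ are nonzero polynomials in $\eta$. Take $\eta_1>0$ so small that none of them has a root in $(0,\eta_1]$, and that $\omega_0+\eta_1\omega_1$ is in the box.

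Some node contains the points $(\eta_1,s_0,t)$ for arbitrarily large $t$. We fix this node. At these points, each of its terms lies between $0$ and $R-\eps=O(t)$. Thus each term has degree at most one in $t$. A nonnegative polynomial has even degree in $t$, so each $\sigma_S$ is independent of $t$. It is then independent of $s$ too, since the point with $t=0$ does not depend on $s$. Moreover, each term has at most one factor that is moving or is the cut. Collecting terms, we obtain
\begin{equation}\label{eq:affine}
R-\eps=\lambda_0(\eta)+\lambda(\eta)R+\sum_{g\text{ moving}}\lambda_g(\eta)\,g .
\end{equation}
Each multiplier is a sum of products of a $\sigma_S$ and static constraints. These static constraints are positive on $(0,\eta_1]$, and nonzero at $\eta=0$ by \eqref{eq:generic}. Hence all multipliers are nonnegative on a \emph{two-sided} neighborhood of $\eta=0$.

\emph{Step 3: only the cut survives on $H$.} The coefficient of $t$ in \eqref{eq:affine} gives
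\begin{equation}\label{eq:slope}
(1-\lambda(\eta))\,\beta\eta s=\sum_{g\text{ moving}}\lambda_g(\eta)\,g_1(\eta,s).
\end{equation}
For a moving constraint of our node, $g_1(\eta,s_0)>0$ on $(0,\eta_1]$, and $q(\omega_0)\ne0$ by \eqref{eq:generic}. So there is $\theta>0$ such that, for small $\eta>0$, we have $g_1(\eta,s_0)\ge\theta\eta$ for all moving $g$, and $g_1(\eta,s_0)\ge\theta$ if $\alpha''_g\ne0$.

Put $s=s_0$ in \eqref{eq:slope} and let $\eta\downarrow0$. The summands are nonnegative and the left side tends to zero. Thus $\lambda_g(0)=0$ whenever $\alpha''_g\ne0$. Two-sided nonnegativity then gives $\lambda_g(\eta)=O(\eta^2)$ for these $g$. Only they contribute to the coefficient of $s$ in \eqref{eq:slope}, so $(1-\lambda(\eta))\beta\eta=O(\eta^2)$. Therefore $\lambda(0)=1$.

The left side of \eqref{eq:slope} is now known to be $O(\eta^2)$. Since $g_1(\eta,s_0)\ge\theta\eta$, we get $\lambda_g(0)=0$ for every moving $g$. Setting $\eta=0$ in \eqref{eq:affine} leaves $-\eps=\lambda_0(0)\ge0$, a contradiction.
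\end{proof}

\begin{corollary}\label{cor:variables}
Suppose that some $x^i$, or some edge direction of $V$, has two nonzero entries. Then no positive bound for $(Q)$ has a branching proof whose inequalities are bounds on single variables, or on products of one $\omega_{jk}$ and one dual variable. If an edge direction has two nonzero entries, this remains true when the predicted costs $(\omega x^l)_j$ may be used as well as the $\omega_{jk}$.
\end{corollary}

\begin{proof}
Choose $i$ and $w$ so that the normal $w(x^i)^\top$ of $H$ has two nonzero entries, or two nonzero rows for the second claim. For each inequality, $p$ and $q$ lie in the span of $1$ and a linear form $\omega_{jk}$ or $(\omega x^l)_j$. This form is not proportional to $w^\top\omega x^i$, so no nonzero polynomial in the span vanishes on $H$.
\end{proof}

Thus, when $\OPT>0$, such a method reports the lower bound $0$ forever. The corollary applies in full to shortest paths on a grid, and to matchings in any graph with two adjacent edges.

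\subsection{General branching}

A solver could respond by branching on other hyperplanes. We now show that it then does no better than enumeration.

A \emph{pattern} is a tuple $(u^1,\dots,u^N)$ of vertices such that some $\omega$ satisfies $V^*(\omega x^i)=\{u^i\}$ for all $i$. Let $\Pi$ be the set of patterns. The predictors that induce a given pattern form an open cone, and the union of these cones is dense. A \emph{partial pattern} is a tuple of vertices $(u^i)_{i\in I}$ with $I\subseteq[N]$. Its regret is $\sum_{i\in I}r_i(u^i)$, and it \emph{covers} the patterns that extend it. Let $\chi(\eps)$ be the least number of partial patterns of regret at least $\eps$ that cover $\Pi$.

\begin{theorem}\label{thm:count}
Let $0<\eps\le\OPT$. Every branching proof of $\eps$ has at least $|\Pi|$ nodes for $(Q)$, and at least $\chi(\eps)$ nodes for $(Q')$. If exactly $n$ rows are tight at each vertex of $V$, both numbers are attained by branching proofs of degree two whose inequalities are linear in $\omega$.
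\end{theorem}

\begin{proof}
Let $X$ be the set of solutions of \eqref{eq:eq} in which each $(\delta^i,\gamma^i)$ lies in the linear span of $V\times\{1\}$. It contains the feasible set. The substitution $\mu^i=D(c^i/N-\gamma^i\omega x^i)+\nu^i$, with $\nu^i\in\ker A^\top$, parametrizes $X$ polynomially by a vector space. Hence a polynomial that is not identically zero on $X$ is nonzero on a dense open subset of $X$.

Fix a branching proof. We say that a node \emph{uses} an inequality if it is one of the $g_j$ in a term that is not identically zero on $X$. By \eqref{eq:cert},
\begin{equation}\label{eq:used}
R\ge\eps\quad\text{at every point of $X$ that satisfies the inequalities used by a node.}
\end{equation}
Fix also $\theta>0$ such that no partial pattern has regret in $[\eps-N\theta,\eps)$.

\emph{Step 1: each pattern selects a node.} Let $(u^i)_i\in\Pi$. If $\omega$ induces this pattern, then $\omega x^i$ is a nonnegative combination of $n$ linearly independent rows that are tight at $u^i$. There are finitely many choices of such rows. So one choice works, for all $i$, on a nonempty open set $O$ of these predictors inside the box. It gives \emph{linear} maps $\rho^i(\omega)$, nonnegative on $O$, with
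\begin{equation}\label{eq:rho}
A^\top\rho^i(\omega)=\omega x^i,\qquad b^\top\rho^i(\omega)=(\omega x^i)^\top u^i\qquad\text{for all }\omega\in\RR^{n\times K}.
\end{equation}

The feasible points with $\omega\in O$ and $R_i<r_i(u^i)+\theta$ for all $i$ contain a nonempty open subset $\mathcal U$ of $X$. To see this, fix $\omega\in O$ and take a $y$ that minimizes every $R_i$. Then move $y$ slightly toward a feasible point with $\mu^i<0$, $\gamma^i=1$ and $\delta^i$ in the relative interior of $V$. Such a point exists because $\rho^+>0$.

For $t\in\RR^N$, let $\zeta(\omega,t)$ be the vector whose $i$-th block is $t_i(-\rho^i(\omega),u^i,1)$. Choose $(\omega,y)\in\mathcal U$ and $t>0$ generically, in the following sense. Each term of each certificate that is not identically zero on $X$ is nonzero at $(\omega,y)$. Each polynomial $q(\omega)h^\top\zeta(\omega,t)$ that is not identically zero is nonzero at $(\omega,t)$.

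By \eqref{eq:ray}, the points $(\omega,y+\tau\zeta(\omega,t))$ with $\tau\ge0$ are feasible, and every $R_i$ is constant along them. Some node contains them for arbitrarily large $\tau$. We assign the pattern to this node.

At these values of $\tau$, each term of the node's certificate lies in $[0,R-\eps]$. It is therefore a constant polynomial in $\tau$. If the term is not identically zero on $X$, this constant is nonzero, so each of its factors is constant in $\tau$. By genericity, every used inequality \eqref{eq:branch} with $q\not\equiv0$ satisfies $h^\top\zeta\equiv0$. This includes the used inequalities of \eqref{eq:lin}. Let $h_{\mu^i}$ be the part of $h$ that multiplies $\mu^i$. Taking the part of $h^\top\zeta$ that is bilinear in $(\omega,t)$, we find
\begin{equation}\label{eq:orth}
h_{\mu^i}^\top\,\rho^i(\omega')=0\qquad\text{for all $i$ and all }\omega'\in\RR^{n\times K}.
\end{equation}

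\emph{Step 2: two patterns at one node.} Suppose that $(u^i)_i$ and $(\tilde u^i)_i$ are assigned to the same node, with maps $\rho^i$ and $\tilde\rho^i$, and that $u^i\ne\tilde u^i$ for some $i$. Choose $\omega'$ with $(\omega'x^i)^\top(u^i-\tilde u^i)\ne0$. At any point of $X$, add a multiple of $\rho^i(\omega')-\tilde\rho^i(\omega')$ to $\mu^i$. By \eqref{eq:rho}, the point stays in $X$ and $R_i$ can be given any real value. The other $R_l$ do not change. By \eqref{eq:orth}, no used inequality changes, apart from the cuts.

For $(Q)$, we start at a feasible point of the node and make $R=0$. This contradicts \eqref{eq:used}. Hence each node receives at most one pattern.

For $(Q')$, take a node that receives at least one pattern. Let $I$ be the set of observations on which all its patterns agree, with common values $(u^i)_{i\in I}$. Start at a point of the node from Step~1, and make $R_i=0$ for each $i\notin I$. All cuts hold, so \eqref{eq:used} gives $\eps\le\sum_{i\in I}r_i(u^i)+N\theta$. By the choice of $\theta$, this partial pattern has regret at least $\eps$. The partial patterns obtained from all nodes cover $\Pi$, which proves the second bound.

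\emph{Step 3: attainment.} Suppose that exactly $n$ rows are tight at each vertex. Then $\rho^i$ is determined by $u^i$, and $\rho^i(\omega)\ge0$ if and only if $u^i\in V^*(\omega x^i)$. To a partial pattern we associate the node $\{\rho^i(\omega)\ge0,\ i\in I\}$. By \eqref{eq:identity} and \eqref{eq:rho},
\[
R=\sum_{i\in I}\Big(r_i(u^i)+(-\mu^i)^\top(Au^i-b)+\rho^i(\omega)^\top(A\delta^i-b\gamma^i)\Big)+\sum_{i\notin I}R_i .
\]
This is a certificate of degree two for the regret of the partial pattern. If the partial patterns cover $\Pi$, their nodes cover all predictors, because their union is closed and dense. For $(Q)$ we take the patterns themselves, each of which has regret at least $\OPT$.
\end{proof}

For non-degenerate polytopes, proving any positive bound for $(Q)$ therefore takes exactly as many nodes as proving optimality. The number of patterns is large. Predicted costs can be prescribed freely at linearly independent feature vectors, and a small perturbation removes the remaining ties. This gives the following bound.

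\begin{corollary}
If $V$ has $M$ vertices and the $x^i$ span a space of dimension $k$, every branching proof of a positive bound for $(Q)$ has at least $M^k$ nodes.
\end{corollary}

A $5\times5$ grid has $70$ monotone paths between opposite corners. With five independent features, more than $1.6\cdot10^9$ nodes are needed. Individual cuts can reduce the count, but it can remain exponential on very simple data.

\begin{example}\label{ex:pairs}
Let $V=[0,1]$ and $N=2K$, with observations $(e_k,1)$ and $(e_k,-1)$ for $k\in[K]$. There are $2^K$ patterns, one for each sign vector of $\omega$. Each pair contributes $1/N$ to the regret of every pattern, so $\OPT=1/2$. A partial pattern of regret at least $\eps$ that covers some pattern fixes at least $\eps N$ signs. Hence $\chi(\eps)\ge2^{\eps N}$.
\end{example}

\section{Bounded dual variables}

The preceding proofs follow unbounded rays, so a natural remedy is a big-$M$ bound. Let $(Q_\Gamma)$ and $(Q'_\Gamma)$ be the models $(Q)$ and $(Q')$ with the extra constraints $\Gamma\pm y_l\ge0$ for every coordinate of $y$. Their feasible sets are compact, so every strict lower bound has a certificate without branching \cite{Schm}. In this section, we measure the price of $\Gamma$.

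\subsection{Degree of certificates}

\begin{theorem}\label{thm:degree}
There is a constant $C$, depending only on $A$, $b$, an upper bound on the $\|c^i\|$ and a positive lower bound on the $\|x^i\|$, with the following property. If $\Gamma\ge CNd^3$, and $(Q'_\Gamma)$ has a certificate of degree $d$ for $\eps$ without branching, then
\[
\eps\le\sqrt{CNd^3/\Gamma}.
\]
\end{theorem}

The proof is in Appendix~A. The bound also holds for $(Q_\Gamma)$, which has fewer constraints. Thus, on every instance, the certified bound tends to zero when $d=o(\Gamma^{1/3})$. The next result, proved in Appendix~B, shows that $1/3$ is the largest exponent with this property.

\begin{proposition}\label{prop:tight}
Consider Example~\ref{ex:pairs} with $K=1$. For every $\Gamma>0$ and every integer $k\ge1$, the model $(Q_\Gamma)$ has a certificate of degree $O(k)$ for $\OPT-O(\Gamma/k^3)$ without branching. Its multipliers are sums of squares.
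\end{proposition}

One cannot simply choose a small $\Gamma$, because this may cut off all optimal solutions.

\begin{corollary}\label{cor:exp}
For each $K\ge2$, there is an instance with $V=[0,1]$, data entries in $\{0,\pm1,-2\}$ and $\OPT>0$, whose model has $5K+4$ variables and satisfies the following. For every $\Gamma$ such that $(Q'_\Gamma)$ has value $\OPT$, a certificate for $\OPT/2$ without branching has degree $\Omega(2^{K/3}K^{-4/3})$.
\end{corollary}

\begin{proof}
Take $x^1=e_1$ and $x^k=e_k-2e_{k-1}$ for $2\le k<K$, all with cost $1$. Add the pair $(e_K,1)$ and $(e_K,-1)$, so that $N=K+1$. The pair contributes at least $1/N$ to the regret, with equality if $\omega_K\ne0$. The other observations contribute nothing exactly when $\omega x^k>0$ for all $k<K$. Hence $\OPT=1/N$, and every optimal solution has $R_1=0$ and $0<\omega_1\le2^{2-K}$.

Identity \eqref{eq:identity} with $v=1$ gives $0=R_1\ge1/N-\omega_1\gamma^1$. Thus $\Gamma\ge2^{K-2}/N$. By Theorem~\ref{thm:degree} with $\eps=1/(2N)$, either $d^3>\Gamma/(CN)$ or $d^3\ge\Gamma/(4CN^3)$, where $C$ does not depend on $K$.
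\end{proof}

\subsection{Size of trees}

Solvers usually keep the degree at two and branch on variables. Consider a box in the variables $(\omega,y)$, intersected with the linear constraints of $(Q_\Gamma)$. Its \emph{quadratic bound} is the least expected value of $R$ over probability distributions on this polytope that satisfy \eqref{eq:eq} and \eqref{eq:cut} in expectation. This amounts to convexifying all quadratic monomials exactly. It is therefore at least as strong as the McCormick, first-level RLT and basic semidefinite bounds.

\begin{theorem}\label{thm:boxes}
Fix an instance and an integer $1\le k\le K/2$ such that $x^1,\dots,x^k$ have no zero entry. As $\Gamma\to\infty$, every cover of the feasible set of $(Q_\Gamma)$ by boxes with positive quadratic bound has $\Omega(\Gamma^{k\dim V})$ boxes. For each $\eps<\OPT$, there is a cover by $O(\Gamma^{nK})$ boxes with quadratic bound at least $\eps$.
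\end{theorem}

\begin{proof}
Let $J$ be a set of $\dim V$ coordinates onto which $V$ projects injectively. Let $E\subseteq\RR^K$ be a $k$-dimensional subspace orthogonal to $x^1,\dots,x^k$. Put $t=\theta\Gamma$ for a small constant $\theta>0$, and consider the following points. The rows $j\in J$ of $\omega$ range over $E\cap[-1,1]^K$, and the other rows are zero. For $i\le k$ we set $y^i=\bar y^i+t(0,u^i,1)$ with $u^i\in V$, and for $i>k$ we set $y^i=\bar y^i$. For large $\Gamma$, all these points are feasible and have $R=\bar R$. Their parameter set has positive volume, independent of $\Gamma$, in dimension $2k|J|$.

A box that meets this family cuts out a product $\prod_{j\in J}E_j\times\prod_{i\le k}U_i$ of compact convex sets $E_j\subseteq E$ and $U_i\subseteq V$. Fix $i\le k$ and $j\in J$. Let $\Delta_j$ be the $\ell_\infty$-diameter of $E_j$, attained by $\xi,\xi'$ in coordinate $l$. Let $w_{ij}$ be the width of $U_i$ in coordinate $j$, attained by $u_+,u_-$.

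For $|\eta|\le\Delta_j/2$, the box contains the two points in which row $j$ equals $(\xi+\xi')/2\pm\eta e_l$ and $u^i=u_\pm$, with all other parameters fixed. Both points satisfy the linear constraints. Give each probability $1/2$. Then \eqref{eq:eq} holds in expectation, and the expected value of $R$ is $\bar R+t\eta x^i_lw_{ij}/2$. If the quadratic bound is positive, no admissible $\eta$ makes this value zero. Hence $\Delta_jw_{ij}=O(1/\Gamma)$ for all $i$ and $j$. The box thus covers a volume of
\[
O\Big(\prod_{j\in J}\Delta_j^k\prod_{i\le k}w_{ij}\Big)=O(\Gamma^{-k|J|}),
\]
which proves the lower bound.

For the upper bound, divide only the $\omega$-box, into cubes of side $\theta'/\Gamma$. On a cube with center $\bar\omega$, apply \eqref{eq:identity} with a worst decision $v\in V^*(\bar\omega x^i)$. The linear constraints give $(\bar\omega x^i)^\top(\delta^i-\gamma^iv)\ge0$ and $\|\delta^i-\gamma^iv\|=O(\Gamma)$. Since $v$ is constant, \eqref{eq:identity} holds in expectation. So the quadratic bound is at least $\mathrm{Regret}(\bar\omega)-O(\theta')$, which is at least $\eps$ for small $\theta'$.
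\end{proof}

\section{Penalization}

Bucarey et al.\ also consider a restriction in which every $\gamma^i$ is fixed to a constant $\kappa>0$. They use it as a heuristic, with bounds on $\omega$. Let $(P_\kappa)$ be this model \emph{without} \eqref{eq:box} and \eqref{eq:cut}. All its constraints are linear.

We show that $(P_\kappa)$ escapes the obstruction of Section~\ref{sec:exact}, although its feasible set is also unbounded. Its exactness follows from a scaling argument that is implicit in the derivation of SPO+ \cite{EG}. The main point is the convergence statement.

We use Handelman's theorem \cite{Ha}: if a nonempty polytope is defined by affine inequalities $s_j\ge0$, then every polynomial that is positive on it lies in the cone $\mathcal H$ of nonnegative combinations of products of the $s_j$. Repeated factors and the empty product are allowed. The lower-dimensional case follows from the full-dimensional one. Indeed, by Farkas' lemma, $\mathcal H$ contains both signs of each implicit equation, and every polynomial is a difference of two elements of $\mathcal H$.

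\begin{theorem}\label{thm:slice}
For every $\kappa>0$, the value of $(P_\kappa)$ is $\OPT$. For every $\eps<\OPT$, the polynomial $R-\eps$ equals, on the solutions of \eqref{eq:eq}, a nonnegative combination of products of the constraints of $(P_\kappa)$. Hence the RLT bounds for $(P_\kappa)$ converge to $\OPT$ without branching.
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, every feasible point has $R\ge\mathrm{Regret}(\omega)\ge\OPT$. Conversely, take an optimal solution of $(Q)$, and use \eqref{eq:ray} to raise all $\gamma^i$ to a common value $\bar\gamma>0$. Multiply $\omega$ by $\bar\gamma/\kappa$, and divide all $\delta^i$ and $\gamma^i$ by the same number. This gives a feasible point of $(P_\kappa)$ with value $\OPT$.

For the certificate, put $u^i=\delta^i/\kappa$, so that $u=(u^i)_i$ ranges over $V^N$. Let the $s_j$ be the slack functions of $V^N$, and define $r(v)=\sum_ir_i(v^i)$ and $\mathcal L(v)=\sum_iv^i(x^i)^\top$. We write $\dot s_j$ and $\dot r$ for the linear parts of $s_j$ and $r$. Summing \eqref{eq:identity} gives
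\begin{equation}\label{eq:sliceid}
R=r(v)+\sum_{i\in[N]}(-\mu^i)^\top(Av^i-b)+\kappa\,\langle\omega,\mathcal L(u-v)\rangle .
\end{equation}
It suffices to find a polynomial map $v(u)$ with $\mathcal L(v(u))=\mathcal L(u)$ such that $r(v(u))-\eps$ and all $s_j(v(u))$ lie in $\mathcal H$.

For fixed $u\in V^N$, the model is a linear program in $(\omega,\mu)$. Its dual is $\max\{r(v):v\in V^N,\ \mathcal L(v)=\mathcal L(u)\}$, which is feasible and bounded. This maximum is therefore at least $\OPT$. So for each $u$ in the compact set $\mathcal K=\{u\in V^N:r(u)\le\eps\}$, there is a direction $w$ with $\mathcal L(w)=0$, $\dot r(w)>0$ and $u+w\in V^N$. The polynomial
\[
\varphi_w=\prod_{j:\ \dot s_j(w)<0}s_j
\]
is positive at this $u$. By compactness, there is a finite set $\mathcal W$ of such directions with $\sum_{w\in\mathcal W}\varphi_w>0$ on $\mathcal K$.

Define $\Phi(u)=u+\theta\sum_{w\in\mathcal W}\varphi_w(u)\,w$. Since $s_j$ divides $\varphi_w$ whenever $\dot s_j(w)<0$, there are polynomials $\psi_j$, independent of $\theta$, such that
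\[
s_j\circ\Phi=s_j\,(1-\theta\psi_j)+\theta\sum_{w:\ \dot s_j(w)\ge0}\dot s_j(w)\,\varphi_w .
\]
For small $\theta>0$, each $1-\theta\psi_j$ is positive on $V^N$ and so lies in $\mathcal H$. Then $s_j\circ\Phi\in\mathcal H$, and in particular $\Phi$ maps $V^N$ into itself. Since $\mathcal H$ is closed under sums and products, $s_j\circ\Phi^k\in\mathcal H$ for every iterate $\Phi^k$.

The map $\Phi$ preserves $\mathcal L$ and never decreases $r$ on $V^N$. On $\mathcal K$ it increases $r$ by at least a positive constant. Hence, for large $k$, the polynomial $r\circ\Phi^k-\eps$ is positive on $V^N$ and lies in $\mathcal H$. Substituting $v=\Phi^k(u)$ in \eqref{eq:sliceid} completes the proof.
\end{proof}

The theorem gives no rate of convergence, but the difference between the two models can be large.

\begin{example}
In Example~\ref{ex:pairs} and in the instance of Corollary~\ref{cor:exp}, let $v(u)$ replace both coordinates of each pair $(e_k,\pm1)$ by their mean, and leave the others unchanged. This map preserves $\mathcal L$, and each pair contributes exactly $1/N$ to $r(v(u))$. So \eqref{eq:sliceid} is a certificate of degree two for $\OPT$, and first-level RLT solves $(P_\kappa)$ without branching. On the same data, $(Q)$ and $(Q')$ need $2^K$ nodes to prove optimality in the first instance. In the second, every exact $(Q'_\Gamma)$ needs exponential degree without branching.
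\end{example}

\section{Conclusions}

We have shown that, within the branching proofs of Definition~\ref{def:proof}, stronger relaxations do not rescue the exact reformulation of \cite{BCMS}. Branching on variables leaves the bound at zero, unless all features and edge directions are axis-parallel, and general branching must enumerate all patterns. A big-$M$ bound restores convergence at a cost that grows as a power of a constant that can itself be exponential. The choice of normalization matters: fixing the multipliers $\gamma^i$ and freeing the predictor gives an exact model on which linear relaxations converge.

Our proof system models the standard ingredients of spatial branch-and-bound, and not every operation of a commercial solver. Three questions remain open. We have not determined when branching on variables terminates for $(Q')$. For $(Q_\Gamma)$, we bound degree and tree size separately, and we do not know the best trade-off between them. Finally, the practical strength of low RLT levels for $(P_\kappa)$ has yet to be tested.

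\begin{thebibliography}{99}\small
\bibitem{ADHS} A.~A. Ahmadi, S.~Dash, Y.~Hua, and B.~Stellato. Disjunctive sum of squares. arXiv:2605.28674, 2026.
\bibitem{BS} L.~Baldi and L.~Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. \emph{SIAM J. Appl. Algebra Geom.}, 8, 2024.
\bibitem{BCMS} V.~Bucarey, S.~Calder\'on, G.~Mu\~noz, and F.~Semet. Decision-focused predictions via pessimistic bilevel optimization: complexity and algorithms. arXiv:2312.17640.
\bibitem{BD} C.~Buchheim and L.~T. Duer. On the feasibility of generalized inverse linear programs. arXiv:2511.04549, 2025.
\bibitem{DT} D.~Dadush and S.~Tiwari. On the complexity of branching proofs. In \emph{Computational Complexity Conference}, 2020.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DDM} S.~S. Dey, Y.~Dubey, and M.~Molinaro. Lower bounds on the size of general branch-and-bound trees. \emph{Math. Program.}, 198, 2023.
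\bibitem{DK} K.~Du and R.~B. Kearfott. The cluster problem in multivariate global optimization. \emph{J. Global Optim.}, 5, 1994.
\bibitem{EG} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Sci.}, 68, 2022.
\bibitem{GV} D.~Grigoriev and N.~Vorobjov. Complexity of Null- and Positivstellensatz proofs. \emph{Ann. Pure Appl. Logic}, 113, 2001.
\bibitem{Ha} D.~Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. \emph{Pacific J. Math.}, 132, 1988.
\bibitem{JPY} D.~Jim\'enez, B.~K. Pagnoncelli, and H.~Yaman. Pessimistic bilevel optimization approach for decision-focused learning. arXiv:2501.16826, 2025.
\bibitem{KM} S.~Kuhlmann and M.~Marshall. Positivity, sums of squares and the multi-dimensional moment problem. \emph{Trans. Amer. Math. Soc.}, 354, 2002.
\bibitem{La} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
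\bibitem{PS} V.~Powers and C.~Scheiderer. The moment problem for non-compact semialgebraic sets. \emph{Adv. Geom.}, 1, 2001.
\bibitem{Schm} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Math. Ann.}, 289, 1991.
\bibitem{ST} H.~D. Sherali and C.~H. Tuncbilek. A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique. \emph{J. Global Optim.}, 2, 1992.
\bibitem{SZ} O.~Stein and A.~Zemkoho. A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014, 2026.
\bibitem{St} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity}, 12, 1996.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\end{thebibliography}

\section*{Appendix A: Proof of Theorem~\ref{thm:degree}}

We use three classical inequalities \cite{DL}. Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$, and let $T_k$ be the Chebyshev polynomial. Then $|f'|\le k^2$ on $[-1,1]$ (Markov), $|f'(x)|\le k/\sqrt{1-x^2}$ on $(-1,1)$ (Bernstein), and $|f(x)|\le T_k(|x|)$ for $|x|\ge1$ (Chebyshev). We also use the polynomial
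\[
W_{k,L}(\tau)=\frac{L\,\big(1-T_k(1-2\tau/L)\big)}{2k^2\tau},
\]
which has degree $k-1$. Since $T_k(1)=1$, $T_k'(1)=k^2$ and $|T_k'|\le k^2$ on $[-1,1]$, it satisfies
\begin{equation}\label{eq:kernel}
W_{k,L}(0)=1,\qquad 0\le W_{k,L}(\tau)\le1,\qquad \tau\,W_{k,L}(\tau)\le L/k^2\qquad(0\le\tau\le L).
\end{equation}

\begin{proof}
We may assume $\eps>0$. All constants below depend only on the quantities listed in the theorem, and $C$ is chosen last. The plan is to evaluate the certificate at a point with $R=0$ that can violate only the constraints $-\mu^i_j\ge0$, and to show that the terms containing these constraints are small there.

\emph{Step 1: a line of points.} The vector $\mu_*^i=Dc^i+(b^\top Dc^i-z^*(c^i))\rho^+$ has norm $O(1)$ and satisfies $A^\top\mu^i_*=c^i$ and $b^\top\mu_*^i=z^*(c^i)$. Define $y(\tau)$ by
\[
\mu^i=(\mu^i_*-\tau\rho^+)/N,\qquad\delta^i=0,\qquad\gamma^i=0.
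\]
For every $\omega$, the point $(\omega,y(\tau))$ satisfies \eqref{eq:eq}, with $R_i=\tau/N$ and $R=\tau$. Choose a constant $\tau_0\ge1$ such that all $\mu^i\le0$ for $\tau\ge\tau_0$, and put $L=2\tau_0d^2$. For large $C$, we have $\|y(\tau)\|_\infty\le\Gamma/2$ on $[0,L]$.

Let $F(\tau)$ be the sum, evaluated at $(0,y(\tau))$, of the terms that have some $-\mu^i_j$ among their constraints. It is a polynomial of degree at most $d$. At $(0,y(0))$, we have $R=0$ and all the other constraints hold. Therefore
\begin{equation}\label{eq:F0}
\eps\le-F(0).
\end{equation}

\emph{Step 2: $F$ is small on the feasible part of the line.} Fix $\tau\in[\tau_0,L]$, an observation $i$ and a row $j$. Write the sum of the terms that contain $-\mu^i_j$ as $-\mu^i_jG$, by removing this factor from each. Then $\deg G\le d-1$. On the feasible set, $G\ge0$ and $-\mu^i_jG\le R$.

Choose $u\in V$ with $a_j^\top u=b_j$, and $\omega_1$ of norm $O(1)$ with $\omega_1x^i=a_j$. Let $G(\eta,t)$ be the value of $G$ at the point
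\[
\omega=\eta\omega_1,\qquad y^i=y^i(\tau)+t(-\eta e_j,u,1),\qquad y^l=y^l(\tau)\quad(l\ne i).
\]
This point satisfies \eqref{eq:eq} and has $R=\tau$. For suitable constants $\eta_0,\theta>0$, it is feasible on $[0,\eta_0]\times[0,\theta\Gamma]$ and on $[-\eta_0,\eta_0]\times\{0\}$.

Let $0<\eta\le\eta_0$. Since $-\mu^i_j\ge\eta t$, we have $0\le t\,G(\eta,t)\le\tau/\eta$ for $t\in[0,\theta\Gamma]$. Markov's inequality at $t=0$ gives
\[
G(\eta,0)\le\frac{2d^2\tau}{\theta\eta\Gamma}.
\]
Let $f(\eta)$ be the value of $-\mu^i_jG$ at $t=0$. There $-\mu^i_j=O(\tau/N)$, so $f(\eta)=O(d^2\tau^2/(N\eta\Gamma))$. Also $0\le f\le\tau$ on $[-\eta_0,\eta_0]$, so Bernstein's inequality gives $f(0)\le f(\eta)+O(d\tau\eta)$ for $0<\eta\le\eta_0/2$. We take $\eta=\sqrt{d/(N\Gamma)}$, which is admissible for large $C$, and obtain $f(0)=O\big(\tau^2\sqrt{d^3/(N\Gamma)}\big)$.

All terms are nonnegative at $(0,y(\tau))$. Summing over the $Nm$ pairs $(i,j)$ therefore yields
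\[
0\le F(\tau)\le O\big(\tau^2\sqrt{Nd^3/\Gamma}\big)\qquad(\tau_0\le\tau\le L).
\]

\emph{Step 3: extrapolation.} By \eqref{eq:kernel}, $\tau W_{d,L}(\tau)\le2\tau_0$. Thus $F\,W_{d,L}^2$, which has degree at most $3d$, is $O(\sqrt{Nd^3/\Gamma})$ on $[\tau_0,L]$. The affine map of this interval onto $[-1,1]$ sends $0$ to a point of absolute value
\[
1+\frac{2}{2d^2-1}\le1+\frac2{d^2}\le\cosh(2/d).
\]
Since $T_{3d}(\cosh(2/d))=\cosh6$ and $W_{d,L}(0)=1$, Chebyshev's inequality gives $|F(0)|=O(\sqrt{Nd^3/\Gamma})$. Together with \eqref{eq:F0}, this proves the theorem.
\end{proof}

\section*{Appendix B: Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Put $S=\delta^1+\delta^2$, $S'=(\gamma^1-\delta^1)+(\gamma^2-\delta^2)$ and $Z=S+S'=\gamma^1+\gamma^2$, and note that $S$, $S'$, $Z$ and $2\Gamma-Z$ are sums of constraints. Identity \eqref{eq:identity}, with $v=0$ and with $v=1$, gives
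\[
R-\tfrac12=M+\omega S=M'-\omega S',
\]
where $M$ and $M'$ are sums of constraints $-\mu^i_j$.

Let $\xi\in[-\pi,\pi]$ be a random variable whose density is the Jackson kernel of order $k$. This density is an even trigonometric polynomial of degree $O(k)$, and $\theta:=\mathbb E|\xi|=O(1/k)$ \cite{DL}. The formula $f(\cos\phi)=\Pr[\cos(\phi+\xi)>0]$ defines a polynomial $f$ of degree $O(k)$. Since $|\cos(\phi+\xi)-\cos\phi|\le|\xi|$, the four polynomials
\[
f,\qquad1-f,\qquad\theta+\omega f,\qquad\theta-\omega(1-f)
\]
in $\omega$ are nonnegative on $[-1,1]$.

Let $W=W_{k,2\Gamma}(Z)$ and $Y=(1-W)/Z$. By \eqref{eq:kernel}, $W$, $Y$ and $2\Gamma/k^2-ZW$ are polynomials in $Z$ that are nonnegative on $[0,2\Gamma]$. Define
\[
\lambda=S'Y+Wf,\qquad\lambda'=SY+W(1-f).
\]
Then $\lambda+\lambda'=1$ and $\lambda S-\lambda'S'=W\,(Sf-S'(1-f))$. Combining the two expressions for $R-\frac12$ with the weights $\lambda$ and $\lambda'$, we obtain
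\[
R-\frac12+\frac{2\Gamma\theta}{k^2}
=\lambda M+\lambda'M'+WS\,(\theta+\omega f)+WS'\,\big(\theta-\omega(1-f)\big)+\theta\Big(\frac{2\Gamma}{k^2}-ZW\Big).
\]

By the Markov--Luk\'acs theorem \cite{Sz}, a polynomial in $z$ that is nonnegative on $[\alpha,\beta]$ is a combination of $1$, $z-\alpha$, $\beta-z$ and $(z-\alpha)(\beta-z)$, with sums of squares as coefficients and no increase in degree. Apply this to each univariate factor on the right, expand, and absorb repeated constraints into the squares. The result is a certificate of degree $O(k)$ for $\frac12-2\Gamma\theta/k^2=\OPT-O(\Gamma/k^3)$.
\end{proof}

\end{document}
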